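\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\dn}{\operatorname{down}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fl}{\operatorname{flat}}
\newcommand{\En}{\mathcal{E}}

\title{Exact Hierarchical Clustering of Stable Instances via\\ Minimum Cuts and Spreading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar and Chatziafratis asked whether the optimal tree for Dasgupta's hierarchical clustering cost can be recovered exactly on instances that are stable in the sense of Bilu and Linial. We show that polylogarithmic stability is enough. For an absolute constant $C$, a randomized polynomial-time algorithm finds the optimal tree of every $n$-vertex instance that is $C\log^8 n$-stable. Nothing else is assumed about the graph, the range of its weights or the shape of the tree.

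The familiar approaches do not achieve this. Recursive sparsest cut with exact cuts, single linkage, average linkage and the spreading metric SDP each miss the optimum on some $\Omega(n)$-stable instance. Our algorithm is a local search whose moves are minimum cuts, restricted with the help of a spreading metric LP.
\end{abstract}

\section{Introduction}\label{sec:intro}

Hierarchical Clustering (HC) organizes a data set as a family of nested clusters. The input is a graph $G=(V,E,w)$ on $n$ vertices whose nonnegative integer weights, written in binary, measure similarity. The output is a rooted binary tree $T$ with leaf set $V$. We identify a node of $T$ with the set of leaves below it, and call this set a \emph{cluster}. The \emph{length} $\ell_T(e)$ of an edge is the size of the smallest cluster containing both its ends. Dasgupta~\cite{Das16} proposed to minimize
\begin{equation}\label{eq:cost}
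cost_G(T)=\sum_{e\in E}w_e\,\ell_T(e).
\end{equation}

In the worst case this cost can be approximated within $O(\sqrt{\log n})$, and not within any constant if the Small-Set Expansion Hypothesis holds~\cite{CC17,RP16}. However, one usually wants the tree itself, and a tree of small cost can be very different from the best one. It is reasonable to ask for the best tree when it does not depend on the precise values of the similarities. Bilu and Linial~\cite{BL12} made this condition formal.

\begin{definition}
An instance is \emph{$\gamma$-stable} if one binary tree $T$ is the unique minimizer of~\eqref{eq:cost} among binary trees for all weights $w'$ with $w\le w'\le\gamma w$.
\end{definition}

Charikar and Chatziafratis~\cite[Section 5]{CC17} asked what can be said about exact recovery on such instances. They pointed to \textsc{Max-Cut}, where polylogarithmic stability suffices, and suggested that an analogous result might explain the success of heuristics based on sparsest cuts.

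\subsection{Related Work}

Dasgupta~\cite{Das16} proved that minimizing~\eqref{eq:cost} is NP-hard and analyzed the Recursive Sparsest Cut (RSC) heuristic. Roy and Pokutta~\cite{RP16} gave an LP-based $O(\log n)$-approximation. Charikar and Chatziafratis~\cite{CC17} and Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19} showed that RSC loses only a constant factor over its cut subroutine. The first of these two papers also introduced a spreading metric SDP for HC.

Beyond the worst case, optimal trees can be found when the weights are generated by an ultrametric~\cite{CKMM19}. Constant-factor approximations are known for hierarchical block models~\cite{CKM17} and for well-clustered graphs~\cite{MS21}. Meil\u{a}~\cite{Mei20} uses relaxations to certify that all good trees are close to a given one. We know of no earlier polynomial-time exact algorithm for general instances of polylogarithmic stability.

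For \textsc{Max-Cut}, Makarychev, Makarychev and Vijayaraghavan~\cite{MMV14} proved that an SDP is integral at stability $O(\sqrt{\log n}\log\log n)$. Constant stability suffices for multiway cut and for center-based clustering~\cite{MMV14,ABS12,AMM17}. Local search with minimum cut moves is due to Boykov, Veksler and Zabih~\cite{BVZ01}. Lang, Sontag and Vijayaraghavan~\cite{LSV18} proved it exact on stable Potts models. Our search follows that pattern, including the idea of summing one move per optimal cluster. We also use heavy paths~\cite{ST83}, spreading metrics~\cite{ENRS99} and low-diameter decompositions~\cite{Bar96,CKR04}.

\subsection{Our results and structure of the paper}

Our main result answers the recovery question.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized algorithm with the following guarantee. Given a $\gamma$-stable instance with $\gamma\ge C\log^8n$, it returns the optimal tree with probability at least $1-1/n$. Its running time is polynomial in the length of the input.
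\end{theorem}

We have not optimized the exponent $8$ or the running time. The algorithm relies on the promise of stability and gives no certificate of optimality. The hoped-for explanation of sparsest cut heuristics does not hold for exact recovery: Section~\ref{sec:fail} shows that they can fail even at stability $\Omega(n)$.

Section~\ref{sec:structure} describes the structure of stable trees. Section~\ref{sec:search} presents the local search, and Section~\ref{sec:select} completes the proof of Theorem~\ref{thm:main}. Standard tools are in Appendix~\ref{app:prelim}, and the exchange arguments behind Section~\ref{sec:structure} are in Appendix~\ref{app:omitted}.

The main obstacle is imbalance. A small cluster attached to a much larger one can have boundary edges far heavier than the edges holding it together, so it need not look like a sparse cut. Its membership can also depend on other small clusters attached nearby. We therefore recover the clusters along a heavy path together, by minimizing an energy that is a sum over clusters. This energy is faithful only while each cluster obeys a size bound, which a minimum cut computation cannot enforce. Two facts overcome this. First, unless the current solution is almost right, it can be improved by a move that collects credit only on edges touching one small set. Second, by stability, no such move gains much more than the current error. A linear penalty on size then enforces the size bound.

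\section{The Structure of Stable Trees}\label{sec:structure}

Let $L=\lceil\log_2n\rceil$. For a large integer constant $k$, put
\[
\theta=kL,\qquad \Theta=\theta^2L,\qquad \Lambda=3\theta L,\qquad \gamma=\theta^4L^4,\qquad \eta=20L/\gamma .
\]
Constants in $O(\cdot)$ do not depend on $k$. We assume that the instance is $\gamma$-stable with optimal tree $T$. We also assume that $n$ is large, since instances of bounded size can be solved by enumeration.

Let $T'\ne T$. Multiplying by $\gamma$ the weights of the edges that are shorter in $T'$ gives
\begin{equation}\label{eq:stable}
\underbrace{\sum_e w_e(\ell_{T'}(e)-\ell_T(e))^+}_{\text{loss of }T'}\;>\;\gamma\underbrace{\sum_e w_e(\ell_{T}(e)-\ell_{T'}(e))^+}_{\text{gain of }T'} .
\end{equation}
Changing the subtree below a cluster $K$ affects only edges inside $K$. Hence $G[K]$ is $\gamma$-stable, and that subtree is its optimum.

If a non-root cluster has children $A,B$ and sibling $D$, then exchanging $B$ with $D$ has loss $w(A,B)|D|$. So $w(A,B)>0$, and every non-root cluster induces a connected graph. If $G$ is disconnected, its components therefore form the root split. We assume from now on that $G$ is connected.

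\subsection{The spine}

Walk down from the root, always to a child of largest size, until reaching a leaf $h$, the \emph{center}. Write the clusters on this path as
\[
\{h\}=A_0\subset A_1\subset\dots\subset A_m=V .
\]
The clusters $B_j=A_j\setminus A_{j-1}$ are the \emph{branches}, and $(\{h\},B_1,\dots,B_m)$ is the \emph{spine}. Every cluster has a center and branches of its own, defined in the same way. Put
\[
a_j=|A_j|,\quad b_j=|B_j|,\quad c_j=w(B_j,A_{j-1}),\quad
\sigma_j=\frac{c_j}{b_j},\quad \beta_j=\frac{b_j}{a_j},\quad \kappa_j=\frac{c_j}{a_j}.
\]
Thus $b_j\le a_{j-1}$ and $a_j\le2a_{j-1}$. We abbreviate sums over intervals, as in $\beta(i,j]=\sum_{i<l\le j}\beta_l$. For $X\subseteq B_j$ let
\[
\inn(X)=w(X,B_j\setminus X),\qquad \dn(X)=w(X,A_{j-1}),\qquad \out(X)=w(X,V\setminus B_j).
\]

The three claims of this section come from applying~\eqref{eq:stable} to simple rearrangements of $T$. Part (a) below is a stable form of Smith's ratio rule in scheduling.

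\begin{claim}\label{cl:basic}
Let $X\subseteq B_j$.
\begin{enumerate}
\item[(a)] $\sigma_{j+1}\le(2/\gamma)\sigma_j$ if $j<m$.
\item[(b)] $\bigl|\beta_j\dn(X)-\kappa_j|X|\bigr|\le\inn(X)/\gamma$.
\item[(c)] $\inn(X)+\dn(X)\ge\sigma_j|X|\min(1,\gamma\beta_j)\ge\sigma_j|X|/n$.
\item[(d)] $\inn(X)\ge c_j/n$ if $\emptyset\ne X\ne B_j$.
\end{enumerate}
\end{claim}

Next, a set that avoids the center contains little weight between different branches, compared with its boundary.

\begin{claim}\label{cl:center}
For every $Y\subseteq V\setminus\{h\}$,
\[
\sum_{j=1}^m w(Y\cap A_{j-1},B_j)\le\eta\cdot w(Y,V\setminus Y).
\]
The same holds, with the same $\eta$, in $G[K]$ for every cluster $K$.
\end{claim}

Take $Y=X\subseteq B_j$. As $\eta\le1/2$, the weight from $X$ to later branches is at most $\inn(X)+\dn(X)$. Hence
\begin{equation}\label{eq:out}
\out(X)\le\inn(X)+2\dn(X).
\end{equation}

\subsection{Moving parts of branches}

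The next inequalities bound the benefit of joining parts of two branches, of moving a part towards the root, and of moving a part towards the center.

\begin{claim}\label{cl:moves}
Let $1\le i\le p<j$, $X\subseteq B_i$ and $X'\subseteq B_j$. Then
\begin{align}
\tfrac{\gamma}{4}\,w(X,X')&\le\inn(X)+\inn(X')+\out(X)\Bigl(\beta(i,p]+\frac{|X'|}{a_j}\Bigr)+|X'|\,\kappa(p,j),\label{eq:join}\\
\gamma\,\kappa_j|X|&\le5\bigl(\inn(X)+\out(X)\,\beta(i,j]\bigr),\label{eq:up}\\
\gamma\,\beta_i\dn(X')&\le10(j-i)\bigl(\inn(X')+|X'|\,\kappa[i,j)\bigr).\label{eq:down}
\end{align}
\end{claim}

\section{Recovering Branches by Local Search}\label{sec:search}

In this section we are given one cluster of the spine and look for the branches that follow it.

\begin{theorem}\label{thm:list}
Given $A_s$ with $s<m$ and $\varepsilon>0$, one can compute a list of sequences of disjoint sets in time polynomial in the input length and $\log(1/\varepsilon)$. With probability at least $1-\varepsilon$, the list contains $(B_{s+1},\dots,B_l)$ for some $l>s$ with $\sum_{j>l}c_j\le c_{s+1}/n^8$.
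\end{theorem}

\subsection{Writing the energy}

A hat on $a_j$, $b_j$ or $c_j$ denotes rounding up to a power of two. Guess $\hat c_{s+1}$ and set $\delta=\hat c_{s+1}/n^{20}$. Let $W$ consist of the vertices outside $A_s$ that can be reached from $A_s$ along edges heavier than $\delta$. Let
\[
J=\{j>s:\sigma_j\ge\delta/n\}.
\]
By Claim~\ref{cl:basic}(a), $J=\{s+1,\dots,s+r\}$ with $r=O(L/\log L)$, so $r\le L/2$. For $j>s+r$ we have $c_j<\delta$. Hence the sets $Z_j=B_j\cap W$, $j\in J$, partition $W$. The edges between $W$ and $V\setminus(W\cup A_s)$ weigh at most $n^2\delta$ in total.

Guess $r$ and the numbers $\hat a_j,\hat b_j,\hat c_j$ for $j\in J$. Each has $O(L)$ possible values, because $\delta/n\le c_j\le nc_{s+1}$. So there are $L^{O(r)}=n^{O(1)}$ guesses. We try all of them and analyze the correct one. Put $\hat\beta_j=\hat b_j/\hat a_j$ and $\hat\kappa_j=\hat c_j/\hat a_j$. These are within a factor $2$ of $\beta_j$ and $\kappa_j$. Define
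\[
\tau_{s+1}=0,\quad \tau_{p+1}=\tau_p+\theta\hat\beta_p+\hat\beta_{p+1},\qquad
\psi_{s+r}=0,\quad \psi_p=\psi_{p+1}+\hat\kappa_p+\theta\hat\kappa_{p+1}.
\]
Then $0\le\tau_p\le\theta L=\Theta/\theta$, and for $i<j$ in $J$,
\begin{align}
\tfrac12\bigl(\theta\beta_i+\beta(i,j]\bigr)&\le\tau_j-\tau_i\le2\beta_j+4\theta\beta[i,j),\label{eq:tau}\\
\tfrac12\bigl(\theta\kappa_j+\kappa[i,j)\bigr)&\le\psi_i-\psi_j\le2\kappa_i+4\theta\kappa(i,j].\label{eq:psi}
\end{align}

A \emph{state} $(q,F)$ gives each $x\in W$ a \emph{position} $q(x)\in J$ and specifies a set $F$ of \emph{kept} edges. A kept edge must join two vertices of $W$ with the same position. Let $d(x)$ be the weight of the edges of $G$ at $x$ that are not kept. The \emph{energy} of the state is
\[
\En=\sum_{x\in W}\Bigl(\psi_{q(x)}+(\Theta+\tau_{q(x)})\,d(x)\Bigr).
\]
A \emph{grouping} is a partition of $W$ into groups, each with a position, such that a group at position $p$ has at most $\Lambda\hat b_p$ vertices. Many groups may share a position. A grouping defines a state by keeping the edges inside groups. The algorithm maintains a grouping. Other states occur only in the analysis.

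\subsection{Energy measures error}

Call an edge \emph{true} if it lies inside a branch, and \emph{false} otherwise. Fix a state. For $x\in Z_j$ let $o(x)=w(x,V\setminus B_j)$. Let $u(x)$ be the weight of the true edges at $x$ that are not kept, and $f(x)$ the weight of the false edges at $x$ that are kept. Thus $d=o+u-f$. A wrong position brings a penalty and a saving,
\[
\pi(x)=(\tau_{q(x)}-\tau_j)^+o(x)+(\psi_{q(x)}-\psi_j)^+,\qquad
\rho(x)=(\tau_j-\tau_{q(x)})^+o(x)+(\psi_j-\psi_{q(x)})^+ .
\]
Put $\err(x)=\Theta u(x)+\pi(x)$. Functions of vertices extend to sets by summation. Define
\[
P=\err(W),\qquad Q=\rho(W),\qquad N=f(W),\qquad
\En^*=\sum_{j\in J}\sum_{x\in Z_j}\bigl(\psi_j+(\Theta+\tau_j)o(x)\bigr).
\]
We call $P$ the \emph{error} of the state. Since $\En-\En^*=\sum_x\bigl(\pi(x)-\rho(x)+(\Theta+\tau_{q(x)})(u(x)-f(x))\bigr)$,
\begin{equation}\label{eq:energy}
P-Q-2\Theta N\le\En-\En^*\le2P .
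\end{equation}

\begin{claim}\label{cl:Q}
Every state has $Q=O(P/\theta)$.
\end{claim}
\begin{proof}
Let $X=\{x\in Z_j:q(x)=p\}$ and $R=\err(X)$. No true edge leaving $X$ is kept, so $\inn(X)\le R/\Theta$. We show that $\rho(X)=O(R/\theta)$. This is trivial for $p=j$.

If $p>j$, then $R\ge\frac12\out(X)(\theta\beta_j+\beta(j,p])$ by~\eqref{eq:tau}. Claim~\ref{cl:basic}(b) gives $\kappa_j|X|=O(R/\theta)$, and~\eqref{eq:up} gives $\kappa_l|X|=O(R/\gamma)$ for $j<l\le p$. By~\eqref{eq:psi}, $\rho(X)=O(1/\theta+\theta r/\gamma)R$.

If $p<j$, then $R\ge\frac12|X|(\theta\kappa_j+\kappa[p,j))$ by~\eqref{eq:psi}. Claim~\ref{cl:basic}(b) gives $\beta_j\dn(X)=O(R/\theta)$, and~\eqref{eq:down} gives $\beta_l\dn(X)=O(rR/\gamma)$ for $p\le l<j$. By~\eqref{eq:out} and~\eqref{eq:tau},
\[
\rho(X)\le\frac{\Theta}{\theta}\inn(X)+2\dn(X)\bigl(2\beta_j+4\theta\beta[p,j)\bigr)=O(1/\theta+\theta r^2/\gamma)R .
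\]
Finally, $\theta r^2/\gamma\le1/\theta$.
\end{proof}

The size bound on groups is needed for the next claim. It prevents large parts of two branches from meeting cheaply at a position between them.

\begin{claim}\label{cl:false}
In any state, let $X\subseteq Z_i$ and $X'\subseteq Z_j$, $i<j$, consist of vertices at position $p$. Put $R=\inn(X)+\inn(X')+\pi(X)+\pi(X')$.
\begin{enumerate}
\item[(a)] If $|X'|\le t\hat b_p$ with $t\ge1$, then $w(X,X')=O(tR/\gamma)$.
\item[(b)] If $\dn(X)\le8\hat c_p+M$ with $M\ge0$, then $w(X,X')=O((R+M)/\gamma)$.
\end{enumerate}
\end{claim}
\begin{proof}
If $p\ge j$, use~\eqref{eq:join} with $j-1$ in place of $p$. Its last two terms sum to at most $\out(X)\beta(i,j]\le2\pi(X)$.

If $p\le i$, use~\eqref{eq:join} with $i$ in place of $p$. By~\eqref{eq:out} and $\dn(X)\le c_i$, its last two terms sum to at most $\inn(X)+2|X'|\kappa[i,j)\le\inn(X)+4\pi(X')$.

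If $i<p<j$, use~\eqref{eq:join} as it stands. Every term on the right is $O(R)$, except possibly $\out(X)|X'|/a_j$. In case (a) this is at most $2t\beta_p\out(X)\le4t\pi(X)$. In case (b),~\eqref{eq:out} bounds it by $\inn(X)+2M+32\kappa_p|X'|$, and $\kappa_p|X'|\le2\pi(X')$.
\end{proof}

In a grouping, the intersection $X$ of a group with a branch has $\inn(X)=u(X)$. Each group has at most $r$ such intersections. Summing Claim~\ref{cl:false}(a) over the pairs of them gives
\begin{equation}\label{eq:N}
N=O(\Lambda r/\gamma)P,\qquad\text{and so}\qquad \Theta LN=O(P/\theta).
\end{equation}
Together with~\eqref{eq:energy} and Claim~\ref{cl:Q}, this shows that every grouping satisfies
\begin{equation}\label{eq:faithful}
P/2\le\En-\En^*\le2P .
\end{equation}

\subsection{One round of local search}

Let $(q,F)$ be the current grouping. A round tries every $p\in J$ and every power of two $\hat P$ between $\delta$ and $4\En$. If $P\ge\delta$, one of these values satisfies $P\le\hat P<2P$ by~\eqref{eq:faithful}. Call that value \emph{correct}. For each pair $(p,\hat P)$ we do the following.

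\paragraph{Step 1: cells.} Give each $x\in W$ the weight
\[
\nu(x)=\frac1{2\hat b_p}+\frac{d(x)}{2(2\hat c_p+\hat P)} .
\]
Apply Lemma~\ref{lem:cells} to the graph $(W,F)$. It gives a random partition of $W$ into \emph{cells}. Each cell has $\nu$-weight at most $2$ or is a single vertex. Let $F_0$ be the set of kept edges inside cells, and let $y(x)$ be the weight of the edges of $F\setminus F_0$ at $x$.

If $\hat P$ is correct then $\nu(Z_p)\le1$, since $d(Z_p)\le o(Z_p)+u(Z_p)\le2c_p+P$ by~\eqref{eq:out}. The kept edges leaving $Z_p$ have weight $f(Z_p)$. So the lemma and Markov's inequality show that, with probability at least $1/2$,
\begin{equation}\label{eq:lucky}
y(Z_p)=O(L)\,f(Z_p).
\end{equation}

\paragraph{Step 2: minimum cuts.} A \emph{core} is a cell $S$ with $\nu(S)\le2$, or the empty set. For $U\subseteq W$, let $\partial_0(U)$ be the weight of the edges of $F_0$ leaving $U$. Let $g_S(U)$ be the weight of the edges not in $F$ that have both ends in $U$ and at least one end in $S$. Define
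\begin{gather*}
\lambda(x)=(\tau_p-\tau_{q(x)})d(x)+\psi_p-\psi_{q(x)},\qquad \mu=\frac{\hat P}{\theta L\hat b_p},\\
\Phi_S(U)=4\Theta\bigl(\partial_0(U)+y(U)\bigr)+\lambda(U)+\mu|U|-2\Theta g_S(U).
\end{gather*}
For each core $S$, minimize $\Phi_S$ over all $U\subseteq W$. This is one minimum cut computation (Appendix~\ref{app:prelim}).

\paragraph{Step 3: the move.} If the minimizer $U$ has $|U|\le\Lambda\hat b_p$, form a new grouping. Remove the vertices of $U$ from their groups, and make $U$ a group at position $p$.

\medskip
The round returns the grouping of least energy among the current one and all those formed.

\subsection{Analysis of a round}

\begin{claim}[Improving sets are small]\label{cl:small}
Suppose that $\hat P$ is correct, $S$ is a core and $\Phi_S(U)\le0$. Then $|U|\le\Lambda\hat b_p$, and the move of Step 3 changes the energy by at most $\Phi_S(U)$.
\end{claim}
\begin{proof}
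Consider the state in which $U$ has moved to position $p$ and the following edges are kept:
\begin{itemize}
\item the edges of $F$ with no end in $U$;
\item the edges of $F_0$ inside $U$;
\item the edges counted by $g_S(U)$.
\end{itemize}
Primes refer to this state. Dropping a kept edge costs at most $4\Theta$ per unit of weight, and keeping a new edge saves at least $2\Theta$ per unit. Hence
\begin{equation}\label{eq:move}
\En'-\En\le\Phi_S(U)-\mu|U| .
\end{equation}
Step 3 produces the same positions and keeps at least these edges. This proves the second assertion.

For the first, we bound $\En'$ from below. Let $U_j=U\cap B_j$ and $S_j=S\cap U_j$. Then $\inn(U_j)\le u'(U_j)$. A true edge that leaves $S_j$ and is kept in the new state joins $S$ to another cell, so it was not in $F$. Thus $\inn(S_j)\le u'(S_j)+u(S_j)$. From $\nu(S)\le2$ and~\eqref{eq:N} we get
\[
|S_j|\le4\hat b_p,\qquad \dn(S_j)\le d(S)+N\le8\hat c_p+9P .
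\]
Every newly kept edge touches $S$. So the two parts of Claim~\ref{cl:false}, applied to the new state, give
\[
N'\le N+2\sum_{i<j}\bigl(w(U_i,S_j)+w(S_i,U_j)\bigr)\le N+O(r^2/\gamma)(P+P').
\]
With Claim~\ref{cl:Q} and~\eqref{eq:N} this yields $Q'+2\Theta N'=O(1/\theta)(P+P')$. By~\eqref{eq:energy}, $\En'\ge\En^*-P\ge\En-3P$. Now~\eqref{eq:move} gives $\mu|U|\le3P\le3\hat P$, that is, $|U|\le3\theta L\hat b_p$.
\end{proof}

\begin{claim}[Improving sets exist]\label{cl:exists}
Suppose that $P\ge n^4\delta$. There is a $p\in J$, determined by the current grouping, with the following property. If $\hat P$ is correct and~\eqref{eq:lucky} holds, then $\Phi_S(U)\le-P/n^2$ for some core $S$ and some $U\subseteq Z_p$.
\end{claim}
\begin{proof}
\emph{Choosing the branch.} For $x\in Z_p$, substituting $d=o+u-f$ gives
\[
\lambda(x)\le-\pi(x)+\rho(x)+(\Theta/\theta)(u(x)+f(x)).
\]
So every $U\subseteq Z_p$ satisfies
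\begin{equation}\label{eq:alpha}
\Phi_S(U)\le\alpha(U)-\pi(U)-2\Theta g_S(U),
\end{equation}
where
\[
\alpha(U)=4\Theta\,\partial_0(U)+\sum_{x\in U}\Bigl(4\Theta y(x)+\rho(x)+\frac{\Theta}{\theta}(u(x)+f(x))+\mu\Bigr).
\]
By~\eqref{eq:lucky} and $\partial_0(Z_p)\le f(Z_p)$, the value $\alpha(Z_p)$ is at most
\[
\bar\alpha_p=O(\Theta L)f(Z_p)+\rho(Z_p)+\frac{\err(Z_p)}{\theta}+\frac{2P}{\theta L},
\]
which does not depend on the cells. By Claim~\ref{cl:Q} and~\eqref{eq:N}, $\sum_p\bar\alpha_p=O(P/\theta)$. For large $k$ this sum is at most $P/(32L)$. Since $\sum_p\err(Z_p)=P$, some $p$ has $\err(Z_p)-16L\bar\alpha_p\ge P/(2r)$. Fix this $p$, and write $Z=Z_p$ and $R=\err(Z)$. Then
\[
R\ge\frac P{2r},\qquad \alpha(Z)\le\frac R{16L}.
\]

If $\pi(Z)\ge R/2$, then $\Phi_\emptyset(Z)\le-R/4$ and we are done. Otherwise let $g$ be the weight of the edges inside $Z$ that are not kept. We have $u(Z)\le2g+n^2\delta$ and $R\ge n^4\delta/(2r)$. Hence $\Theta g\ge R/8$ and $n^2\delta\le g/2$. Also $y(Z)\le\alpha(Z)/(4\Theta)\le g/2$. Regard $B_p\setminus W$ as one more cell. Then the edges inside $B_p$ that join different cells weigh at most $g+y(Z)+n^2\delta\le2g$.

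\emph{Choosing the core.} Let $\mathcal K$ consist of $B_p$, its branches, their branches, and so on. Sizes halve from one generation to the next, so there are at most $L$ generations. The members have distinct centers, so $|\mathcal K|\le n$.

For $K\in\mathcal K$, let $S_K$ be the cell containing the center of $K$. Let $K^\circ$ be what remains of $K$ after deleting the cells $S_{K'}$ of all proper ancestors $K'\in\mathcal K$. Put $U_K=K^\circ\cap W$. If the center of $K$ is in $W$, then its $\nu$-weight is at most $1$, so $S_K$ is a core. Otherwise $S_K$ is disjoint from $W$, and we use the empty core in its place.

Let $\chi_K$ be the weight of the edges inside $K^\circ\setminus S_K$ that join different branches of $K$. This set avoids the center of $K$, and its edges to the rest of $K$ join different cells. The members of one generation are disjoint. So Claim~\ref{cl:center} shows that the numbers $\chi_K$ sum to at most $2\eta g$ over each generation.

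Take an edge counted by $g$, and the smallest $K$ for which it lies inside $U_K$. Either it touches $S_K$ or it is counted by $\chi_K$. Hence
\[
\sum_K g_{S_K}(U_K)\ge(1-2\eta L)g .
\]

Now let $K_1$ be a branch of $K$, and consider an edge of $F_0$ leaving $U_{K_1}$. Its ends lie in one cell, which has not been deleted. So either it leaves $K$, and is counted by $\partial_0(U_K)$, or it is counted by $\chi_K$. The other terms of $\alpha$ are nonnegative and additive. Therefore $\sum_{K_1}\alpha(U_{K_1})\le\alpha(U_K)+8\Theta\chi_K$. Iterating, and summing over the generations,
\[
\sum_K\alpha(U_K)\le L\alpha(Z)+16\Theta\eta L^2g\le\bigl(\tfrac12+16\eta L^2\bigr)\Theta g .
\]
Since $\eta L^2=o(1)$, inequality~\eqref{eq:alpha} gives $\sum_K\Phi_{S_K}(U_K)\le-\Theta g\le-R/8$. One term is therefore at most $-P/(16nr)\le-P/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Start with singleton groups at position $s+1$. The energy never increases. Suppose that $\En-\En^*\ge2n^4\delta$. By~\eqref{eq:faithful} and the last two claims, with probability at least $1/2$ the next round multiplies $\En-\En^*$ by at most $1-1/(2n^2)$. The initial energy is at most $n^{O(1)}w(E)$, and $\delta\ge n^{-20}$. So after $O(n^2\log(n\,w(E))+\log(1/\varepsilon))$ rounds we have $P\le n^5\delta$ with probability at least $1-\varepsilon$.

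Let $l$ be the last index with $\sigma_l\ge n^{10}\delta$. Then $l\in J$ and $\sum_{j>l}c_j\le n^{11}\delta\le c_{s+1}/n^8$. We check that $q^{-1}(j)=B_j$ for $s<j\le l$.

First, $B_j\subseteq W$. Otherwise take the least $j$ for which $X=B_j\setminus W$ is nonempty. Then $\inn(X)+\dn(X)\le n^2\delta$, contrary to Claim~\ref{cl:basic}(c).

Second, no vertex of a later branch has position $j$. Its penalty would be at least $\hat\kappa_j\ge\sigma_j/(2n)>P$.

Third, the set $X=\{x\in B_j:q(x)>j\}$ is empty. Otherwise~\eqref{eq:tau} and Claim~\ref{cl:basic}(c) give
\[
\err(X)\ge\inn(X)+\dn(X)/n\ge\sigma_j/n^2>P .
\]
These three facts, for all $s<j\le l$, give the assertion. We output $(q^{-1}(s+1),\dots,q^{-1}(l'))$ for every guess and every $l'\in J$.
\end{proof}

\section{From Candidates to the Optimal Tree}\label{sec:select}

Theorem~\ref{thm:list} gives many candidates for the next branch, and we do not know the center. Recursing on all possibilities would take superpolynomial time. We show that both choices can be made by direct comparisons.

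For an ordered partition $\Pi=(Y_0,Y_1,\dots,Y_t)$ of $V$, let $T_\Pi$ be the following tree. Its clusters include the prefixes $Y_0\cup\dots\cup Y_i$ and the blocks $Y_i$. Inside each block it is the restriction of $T$. This tree is used only in the analysis.

\subsection{Choosing the next branch}

Call a block $Y_i$, $i\ge1$, \emph{small} if $|Y_i|\le|Y_0\cup\dots\cup Y_{i-1}|$. Call $\Pi$ \emph{admissible} if $Y_0=\{h\}$ and $Y_1,\dots,Y_{t-1}$ are small.

We define the \emph{flat length} of an edge. It is $0$ if the edge lies inside a block. Otherwise let $Y_i$ be the later of its two blocks. The flat length is $|Y_0\cup\dots\cup Y_i|$ if $Y_i$ is small, and $2n$ if not. Let $\fl(\Pi)$ be the weighted sum of the flat lengths, and let $\Pi^*$ be the spine.

\begin{claim}\label{cl:flat}
Let $\Pi$ be admissible and begin with $\{h\},B_1,\dots,B_s$. If its next block is not $B_{s+1}$, then $\fl(\Pi)\ge\fl(\Pi^*)+c_{s+1}/(2n)$.
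\end{claim}
\begin{proof}
In passing from $\Pi^*$ to $\Pi$, let $I$ be the total weighted increase of flat lengths and $D$ the total weighted decrease. Edge by edge, the loss of $T_\Pi$ is at most $I$. By~\eqref{eq:stable}, its gain is at most $I/\gamma$.

An edge contributing to $D$ joins $B_j$ to $A_{j-1}$ for some $j$, and has length $a_j$ in $T$. If it joins two blocks of $\Pi$, it contributes at least as much to the gain of $T_\Pi$. If it lies inside a block $Y$, its length in $T_\Pi$ is $|Y\cap A_j|$. When this is at most $\frac34a_j$, the edge contributes at least a quarter as much to the gain. So these two kinds of edges account for at most $4I/\gamma$ of $D$.

For a block $Y$ containing further contributing edges, let $j$ be the last index with $|Y\cap A_j|>\frac34a_j$. By Claim~\ref{cl:center} in $G[A_j]$, these edges contribute at most $\eta\,a_j\,w(Y\cap A_j,A_j\setminus Y)$. An edge between $Y\cap A_j$ and $A_j\setminus Y$ has flat length at most $a_j$ in $\Pi^*$. By admissibility, it has flat length at least $2|Y|>\frac32a_j$ in $\Pi$. Each edge arises in this way for at most two blocks. So the further contributions total at most $4\eta I$. Altogether $D\le I/2$.

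It remains to show that $I\ge c_{s+1}/n$. If $\Pi$ splits $B_{s+1}$, this follows from Claim~\ref{cl:basic}(d). Otherwise every edge between $B_{s+1}$ and $A_s$ has flat length greater than $a_{s+1}$, and $I\ge c_{s+1}$.
\end{proof}

Suppose that we know $h,B_1,\dots,B_s$. Append each sequence from Theorem~\ref{thm:list}, and then the remaining vertices as a last block, dropping empty blocks. The sequence promised by the theorem gives an admissible partition with flat cost at most
\[
\fl(\Pi^*)+2n\sum_{j>l}c_j\le\fl(\Pi^*)+2c_{s+1}/n^7 .
\]
By Claim~\ref{cl:flat}, the admissible candidate of least flat cost has $B_{s+1}$ as its next block. Repeating this step recovers the whole spine from $h$.

\subsection{Choosing the center}

Run this procedure with every vertex in the role of $h$, abandoning a run if it has no admissible candidate. Keep the resulting partitions in which every block after the first is small, and call them \emph{proposals}. With high probability $\Pi^*$ is one of them. The \emph{root split} of a proposal separates its last block from the rest.

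To \emph{truncate} a proposal is to merge the blocks of a proper prefix into one first block. The \emph{nodes} of a truncated proposal are its prefixes with at least two blocks.

\begin{claim}\label{cl:truncate}
Any two proposals can be truncated, in polynomial time, so that no block of either contains more than three quarters of a node of the other.
\end{claim}
\begin{proof}
Suppose that the untruncated proposals $\Pi,\Pi'$ violate the condition. Take a largest offending node $H$, of size $z$. Say that it belongs to $\Pi'$, and that the block $Y$ of $\Pi$ has $|Y\cap H|>\frac34z$. As $z\ge2$, the block $Y$ is not the first one. So every prefix of $\Pi$ containing $Y$ has size at least $2|Y|>\frac32z$. In particular $z<n$.

Truncate each proposal at its largest prefix of size at most $z$. The new first blocks are $H$ and a set $A$ disjoint from $Y$. All remaining nodes are larger than $z$, so only these two blocks need checking.

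A node of $\Pi$ that avoids $Y$ has fewer than $z/4$ vertices in $H$. A node of $\Pi$ that contains $Y$ has size more than $\frac32|H|$. A node of $\Pi'$ contains $H$, so it has more than $\frac34z$ vertices outside $A$ and at most $z$ inside. In each case the condition holds.
\end{proof}

Fix such truncations for each unordered pair of proposals. Say that an edge $e$ \emph{crosses} $\Pi$ if it joins two blocks of the truncated $\Pi$. Let $H_e$ be the smallest node containing $e$ if it crosses, and the block containing $e$ otherwise. Define $H'_e$ in the same way for $\Pi'$, and put
\[
\Gamma(\Pi,\Pi')=\sum_{e\text{ crosses both}}w_e\bigl(|H_e|-|H'_e|\bigr)^++\sum_{e\text{ crosses only }\Pi}w_e\,|H_e\setminus H'_e| .
\]
We say that $\Pi$ \emph{beats} $\Pi'$ if $\Gamma(\Pi,\Pi')<\Gamma(\Pi',\Pi)$.

\begin{claim}\label{cl:beats}
The spine $\Pi^*$ beats every proposal $\Pi'$ with a different root split.
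\end{claim}
\begin{proof}
Take $\Pi=\Pi^*$, and let $T'$ be the tree $T_{\Pi'}$ of the truncated $\Pi'$. Then $T'\ne T$. An edge crossing $\Pi^*$ has length $|H_e|$ in $T$. Its length in $T'$ is $|H'_e|$ if it also crosses $\Pi'$, and $|H_e\cap H'_e|$ if not. So the gain of $T'$ is at least $\Gamma(\Pi^*,\Pi')$.

Only edges crossing $\Pi'$ get longer. An edge crossing both grows by $(|H'_e|-|H_e|)^+$. An edge crossing only $\Pi'$ grows by at most $|H'_e|$, which is at most $4|H'_e\setminus H_e|$ by Claim~\ref{cl:truncate}. So the loss of $T'$ is at most $4\Gamma(\Pi',\Pi^*)$. The claim follows from~\eqref{eq:stable} and $\gamma\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ so that $C\log^8n\ge k^4L^8$ for all $n\ge2$. If $G$ is disconnected, its components give the root split. Otherwise compute the proposals, and select one that beats all proposals with a different root split. By Claim~\ref{cl:beats}, $\Pi^*$ qualifies, and no proposal with a wrong root split does. So we obtain the root split of $T$.

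Both sides are smaller instances with at least the same stability, and we recurse on them. There are fewer than $n$ splits, and each uses at most $n^2$ calls to Theorem~\ref{thm:list}. Taking $\varepsilon=n^{-4}$ throughout bounds the failure probability by $1/n$.
\end{proof}

\section{Standard Algorithms on Stable Instances}\label{sec:fail}

\begin{theorem}\label{thm:fail}
For every even $n\ge10$ there are $(n/10)$-stable instances on $n$ vertices with the following properties. On the first, RSC with exact sparsest cuts and single linkage both miss the optimal tree, and that tree is not an optimal solution of the relaxation SDP-HC of~\cite{CC17}. On the second, average linkage misses the optimal tree.
\end{theorem}
\begin{proof}
We use stars of very heavy edges, which act as indivisible vertices. List the edges of all the stars as $e_1,\dots,e_t$, and give $e_i$ weight $n^{4(t+1-i)}$. The other edges will weigh at most $2n$ in total. The intended tree builds each star by adding its leaves in this order.

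Suppose that another tree changes the length of a star edge, and let $e_i$ be the first such edge. All earlier merges of the intended tree are present, so $e_i$ gets longer. The loss is at least $n^{4(t+1-i)}$, and the gain is at most $4n^2\cdot n^{4(t-i)}$. So~\eqref{eq:stable} holds for this tree. Since~\eqref{eq:stable} for all trees is equivalent to stability, we need only consider trees that contain the intended subtree of each star.

In the first instance, take a star $X$ on $M=n-2$ vertices. Join its center to a new vertex $x$ with weight $2$, and join $x$ to a new vertex $y$ with weight $1$. The optimum is $(X,(x,y))$, because each alternative has loss $M$ and gain at most $2$. Single linkage joins $x$ to $X$ before it joins $x$ to $y$. The cut around $\{y\}$ has sparsity $1/(M+1)$, and the cut around $\{x,y\}$ has sparsity $1/M$. So RSC does not choose the optimal root split. In the SDP solution given by the optimal tree, halving all distances at level $n-1$ preserves every constraint and lowers the objective.

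In the second instance, take stars $X$ and $Y$ on $M=n/2-1$ vertices each. Join a new vertex $x$ to the center of $X$ and a new vertex $y$ to the center of $Y$, both with weight $M$. Join $x$ to $y$ with weight $2$. The optimum is $((X,x),(Y,y))$. Indeed, in any alternative one of the two edges of weight $M$ has length at least $2M+1$. So the loss is at least $M^2$, and the gain is at most $4M$. Average linkage first builds the stars. It then joins $x$ to $y$, whose average similarity is $2$, rather than $x$ to $X$, whose average similarity is $1$.
\end{proof}

\section{Conclusion and Further Research}\label{sec:conclusion}

We proved that Dasgupta's cost can be minimized exactly, in randomized polynomial time, on instances with stability at least $C\log^8n$. We prove no lower bound on the stability that polynomial-time algorithms need. Does a constant suffice? Our analysis loses logarithmic factors from the number of interacting branches, from the number of generations of heavy paths, and from the low-diameter decomposition.

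Stability of the whole tree is a strong assumption. For example, it forces the geometric decay of Claim~\ref{cl:basic}(a). It would be interesting to recover the stable clusters of an instance whose other clusters are not stable. Another question is whether Theorem~\ref{thm:main} extends to the generalized costs $\sum_ew_ef(\ell_T(e))$ studied in~\cite{Das16,CC17}.

\appendix
\section{Preliminaries}\label{app:prelim}

\textsc{Minimum cuts.} A cut function with nonnegative weights, plus an additive function of either sign, can be minimized by one minimum $s$--$t$ cut. The function $\Phi_S$ has this form. Indeed, in any weighted graph, minus twice the weight inside $U$ equals the weight leaving $U$ minus the sum of the degrees in $U$.

\medskip\noindent
\textsc{Low-diameter decompositions}~\cite{Bar96,CKR04}. Given a pseudometric $z$ on at most $n$ points, one can sample in polynomial time a partition into sets of diameter at most $1/2$ that separates each pair $x,x'$ with probability $O(\log n)\,z(x,x')$.

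\begin{lemma}\label{lem:cells}
Consider a weighted graph on at most $n$ vertices, with vertex weights $\nu\ge0$. One can sample in polynomial time a partition whose parts are single vertices or have $\nu$-weight at most $2$, with the following property. For every set $Z$ with $\nu(Z)\le1$, the expected weight of the cut edges touching $Z$ is $O(\log n)$ times the weight of the edges leaving $Z$.
\end{lemma}
\begin{proof}
Make each vertex of weight more than $1$ a part and remove it. Any edge touching $Z$ that is cut in this way leaves $Z$. On the remaining vertices, solve the spreading metric LP: minimize $\sum_ew_ez(e)$ over pseudometrics $z\le1$ that satisfy
\[
\sum_{x'}\nu(x')\bigl(1-z(x,x')\bigr)\le1\qquad\text{for all }x .
\]
Setting $z$ to $0$ inside $Z$, and to $1$ between $Z$ and its complement, preserves feasibility. So at the optimum, the sum of $w_ez(e)$ over the edges touching $Z$ is at most the weight leaving $Z$. Now sample a low-diameter decomposition. By the constraints, a set of diameter at most $1/2$ has $\nu$-weight at most $2$.
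\end{proof}

\section{Omitted Proofs}\label{app:omitted}

In each rearrangement below, every named set carries the restriction of $T$, and the rest of the tree is unchanged. Restricting $T$ to a set never lengthens an edge inside that set.

\begin{proof}[Proof of Claim~\ref{cl:basic}]
Rebuild $A_{j+1}$ as $((A_{j-1},B_{j+1}),B_j)$ or as $(A_{j-1},(B_j,B_{j+1}))$. Both have loss $c_jb_{j+1}$. The gains are $w(A_{j-1},B_{j+1})b_j$ and $w(B_j,B_{j+1})a_{j-1}$, and their sum is at least $c_{j+1}b_j$. Adding the two instances of~\eqref{eq:stable} proves (a).

Part (b) is trivial for $X=\emptyset$ and $X=B_j$. Otherwise let $\bar X=B_j\setminus X$, and rebuild $A_j$ as $((A_{j-1},X),\bar X)$. The loss is at most $\inn(X)a_j$, and the gain is at least $\dn(X)|\bar X|$. By symmetry,
\[
\inn(X)\,a_j\ge\gamma\max\bigl(\dn(X)|\bar X|,\ \dn(\bar X)|X|\bigr).
\]
The difference of the two terms in the maximum is $\dn(X)b_j-c_j|X|$, which gives (b). Their sum is at least $c_j$, which gives (d). Dividing (b) by $\beta_j$ gives $\sigma_j|X|\le\dn(X)+\inn(X)/(\gamma\beta_j)$, and (c) follows.
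\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:center}]
Put $e_j=w(Y\cap A_{j-1},B_j)$ and $D_j=w(Y\cap A_j,A_j\setminus Y)$. The numbers $D_j$ are nondecreasing. We prove by induction on $j$ that
\begin{equation}\label{eq:induct}
e_j\le\frac8\gamma D_{j-1}\qquad\text{and}\qquad D_j\ge\sigma_j|Y\cap B_j|\min(1,\gamma\beta_j).
\end{equation}
The first inequality implies the second. Indeed, with $X=Y\cap B_j$ we have $D_j\ge D_{j-1}+\inn(X)+\dn(X)-e_j$, and Claim~\ref{cl:basic}(c) applies.

For the first, let $a=a_{j-1}$ and $D=D_{j-1}$. If $|Y\cap A_{j-1}|\le\frac34a$, rebuild $A_j$ as $(A_{j-1}\setminus Y,\,(Y\cap A_{j-1},B_j))$. The gain is at least $e_ja/4$, and the loss is at most $2aD$, as required.

If $|Y\cap A_{j-1}|>\frac34a$, we show that $D\ge\gamma c_j/8$, which suffices. Suppose not. Then $D<\gamma\sigma_ja/8$. For $1\le i<j$, Claim~\ref{cl:basic}(a) gives
\[
D/\sigma_i<\frac a4\,(2/\gamma)^{j-1-i}.
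\]
Let $x_i=|Y\cap B_i|$, so that $\beta_i\ge x_i/a$. By the induction hypothesis, either $x_i\le D/\sigma_i$ or $x_i^2\le aD/(\gamma\sigma_i)$. Summing over $i$, and using $h\notin Y$,
\[
|Y\cap A_{j-1}|\le\frac{a/4}{1-2/\gamma}+\frac{a/(2\sqrt\gamma)}{1-\sqrt{2/\gamma}}\le\frac34a .
\]
This contradiction proves~\eqref{eq:induct}.

Finally, suppose that $Y\ne\emptyset$, and let $B_i$ be the first branch meeting $Y$. Then $e_j=0$ for $j\le i$, and $D_m\ge\sigma_i/n$ by~\eqref{eq:induct}. The indices $i<j\le i+L$ contribute at most $8LD_m/\gamma$ to $\sum_je_j$. The later indices contribute at most
\[
\sum_{j>i+L}c_j\le n\sigma_i(2/\gamma)^{L+1}\le2D_m/\gamma .
\]
The total is at most $\eta D_m$. The argument used $n$ only as an upper bound on the number of vertices, so it applies to every $G[K]$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:moves}]
The inequalities are trivial if a set on the left is empty.

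\emph{Inequality~\eqref{eq:join}.} Remove $X\cup X'$ from $T$, and attach $(X,X')$ as the sibling of $A_p\setminus X$. The new node has size $a_p+|X'|\le a_j$. Edges between $X$ and $X'$ get shorter by
\[
a_j-|X|-|X'|\ge a_{j-1}-b_i\ge a_{j-1}/2\ge a_j/4 .
\]
Only the following edges can get longer:
\begin{itemize}
\item those counted by $\inn(X)$ or $\inn(X')$, by at most $a_j$;
\item those counted by $\out(X)$, by at most $a_p-a_i+|X'|$;
\item those avoiding $X\cup X'$ and counted by $c_l$ with $p<l<j$, by $|X'|$.
\end{itemize}
Apply~\eqref{eq:stable} and divide by $a_j$. Use $(a_p-a_i)/a_j\le\beta(i,p]$ and $c_l/a_j\le\kappa_l$.

\emph{Inequality~\eqref{eq:up}.} Remove $X$ and attach it as the sibling of $A_j\setminus X$. The loss is at most $\inn(X)a_j+\out(X)(a_j-a_i)$. The gain is at least $(c_j-w(X,B_j))|X|$. With $R=\inn(X)+\out(X)\beta(i,j]$, this gives
\[
\gamma\kappa_j|X|\le R+\gamma\,w(X,B_j).
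\]
By~\eqref{eq:join} with $X'=B_j$ and $p=j-1$, the last term is at most $4R$.

\emph{Inequality~\eqref{eq:down}.} Put $R=\inn(X')+|X'|\kappa[i,j)$. Remove $X'$ and attach it as the sibling of $A_{i-1}$. The loss is at most $\inn(X')a_j+|X'|\sum_{i\le l<j}c_l\le a_jR$. Edges between $X'$ and $A_{i-1}$ get shorter by at least $a_{j-1}-a_{i-1}\ge\beta_ia_{j-1}\ge\beta_ia_j/2$. Hence $\gamma\beta_iw(X',A_{i-1})\le2R$.

For $i\le l<j$, apply~\eqref{eq:join} to $B_l$ and $X'$ with $p=l$. Since $\out(B_l)\le2c_l$ by~\eqref{eq:out}, we get $\gamma\,w(X',B_l)\le8R$. Adding these bounds gives $\gamma\beta_i\dn(X')\le(2+8(j-i))R\le10(j-i)R$.
\end{proof}

\end{document}
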